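\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Short proof of the limit theorem for LT codes\\ in the Poisson model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the Darling--Norris formula for the
limiting fraction of input symbols of an LT code that belief propagation
recovers. We use the Poisson model and the hypotheses of Maneva and
Shokrollahi: the function that determines the limit becomes negative before
$1$ and has no earlier root. The proof does not follow the decoder through
time. Comparing coefficients in one polynomial identity reduces both the upper
and the lower bound to the tail of a binomial distribution. The same equations
give the exact error probability at length $k$, in the same model, in $O(k^2)$
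arithmetic operations.
\end{abstract}

\section{Introduction}

LT codes, due to Luby \cite{lt}, protect $k$ input symbols against erasures by
transmitting sums of random subsets of them. The receiver runs belief
propagation, which repeatedly solves a received sum that has only one unknown
term. Maneva and Shokrollahi \cite{ms} studied this decoder in the
\emph{Poisson model}, where the sums of different subsets are received
independently. Their theorem identifies the limiting fraction of recovered
symbols as the point $z^*$ at which an explicit function first becomes
negative, provided that $z^*<1$ and the function has no earlier root.

The theorem is obtained in \cite{ms} by quoting a result of Darling and Norris
\cite{dn} on random hypergraphs, and recent applications still rely on that
result \cite{hby}. The proof in \cite[Sections 3--6]{dn} randomizes the order
of decoding and shows that certain edge counts form a Markov chain. It then
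establishes a fluid limit by exponential martingales and Gronwall's lemma, and
analyzes an exit time. Goldschmidt \cite{gold} obtains a related fluid limit
for a breadth-first walk. For epidemics and bootstrap percolation there is a
lighter method, due to Sellke \cite{sellke} and Scalia-Tomba \cite{st}; see
also \cite[Section 2]{jltv}. One reveals the edges adaptively, extends the
process beyond its end with auxiliary random variables, and represents the
final size as a first passage time of a process with binomial marginals.

The proof given here needs no stochastic process. It uses independence only
between fixed, disjoint families of subsets. We write down the probability that
the recovered set equals a given set, and express the fact that these
probabilities add up to $1$ as a polynomial identity. One substitution in this
identity places a binomial tail probability between the probability of
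recovering exactly $m$ symbols and that of recovering at most $m$. The theorem
follows by taking the limit of the binomial parameter. The only probabilistic
estimate we quote is Hoeffding's bound for the binomial distribution.

Identities of this type are classical. Ours is the analogue of Gilbert's
recursion for connected graphs \cite{gilbert}, and of the triangular equations
and Gontcharoff polynomial expansions for the final size of an epidemic
\cite{ball,lp}. Closest in spirit is the work of R\'ath \cite{rath}, who uses
such an identity in place of an exploration process to study component sizes in
the Erd\H{o}s--R\'enyi graph. The step we have not seen elsewhere is the
comparison of coefficients in Lemma~\ref{lem:main}. In particular, it shows
with no further argument that the decoder stops at the first change of sign,
however many roots come later.

For finite length, the dynamic program of Karp, Luby, and Shokrollahi
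\cite{kls} was simplified in \cite{ms}. There the error probability in the
Poisson model is computed by fast polynomial evaluation and interpolation, at a
stated cost of $O(k^2\log k)$ operations. Our equations form a triangular
system, which is solved by substitution in $O(k^2)$ arithmetic operations.

Section~\ref{sec:def} describes the decoder and the model.
Section~\ref{sec:as} states and proves the limit theorem, and
Section~\ref{sec:fin} gives the finite-length algorithm. The last section
comments on the scope of the argument.

\section{Background and Definitions}
\label{sec:def}

Let $V$ be the set of $k$ input symbols. We identify a received output symbol
with the subset of $V$ that it sums, and call this subset an \emph{edge}.

\subsection{Belief propagation}

The decoder starts from $S=\emptyset$. As long as some edge has exactly one
element outside $S$, it adds that element to $S$. For $W\subseteq V$, let $R(W)$
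be the final set when only the edges contained in $W$ are available. The number
of recovered symbols is $Z=|R(V)|$.

Call $S\subseteq W$ \emph{closed in $W$} if no edge contained in $W$ has exactly
one element outside $S$. The decoder stops at a closed set, and it can never
step out of a closed set. Thus $R(W)$ is the smallest set closed in $W$, whatever
the order of decoding; this description also appears in \cite{dln}. If $S$ is
closed in $W$, the decoder for $W$ stays inside $S$ and uses only edges
contained in $S$, so $R(W)=R(S)$. Hence, for $S\subseteq W$,
\begin{equation}
R(W)=S \quad\Longleftrightarrow\quad R(S)=S \ \mbox{ and $S$ is closed in $W$}.
\label{eq:closed}
\end{equation}

\subsection{The Poisson model}

Each subset of $V$ of size $d\ge1$ is an edge with probability $p_d$,
independently of all the others. For an LT code with degree distribution
$(\Omega_d)_{d\ge1}$ and constant overhead $\delta\ge0$, the model of \cite{ms}
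takes
$$p_d=n\Omega_d\Big/\binom{k}{d}, \qquad n=(1+\delta)k.$$
We assume $p_1=(1+\delta)\Omega_1<1$, since otherwise every input symbol is
received directly. The degrees need not be bounded. For $2\le d\le k-2$ we have
$p_d\le n/\binom k2=O(1/k)$. The values $p_{k-1}$ and $p_k$ play no part in the
limit, and are replaced by $1$ if they exceed $1$.

We write $B(k,a)$ for a binomial random variable. Hoeffding's inequality
\cite{hoeff} says that, for $\eta>0$,
\begin{equation}
\Pr[B(k,a)\ge k(a+\eta)]\le e^{-2\eta^2k}, \qquad
\Pr[B(k,a)\le k(a-\eta)]\le e^{-2\eta^2k}.
\label{eq:hoeff}
\end{equation}
Logarithms are natural, and $0^0=1$.

\section{Asymptotic Analysis}
\label{sec:as}

Put $\beta_1=-\log(1-(1+\delta)\Omega_1)$, and $\beta_d=(1+\delta)\Omega_d$ for
$d\ge2$. Define
$$\beta'(t)=\sum_{d\ge1}d\beta_dt^{d-1}, \qquad
z^*=\inf\{t\in[0,1):\beta'(t)+\log(1-t)<0\}\wedge1.$$

\begin{theorem}[\cite{dn,ms}]
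\label{thm:main}
Suppose that $z^*<1$ and that $\beta'(t)+\log(1-t)$ has no root in $[0,z^*)$.
Then, in the Poisson model, $Z/k\to z^*$ in probability as $k\to\infty$.
\end{theorem}

\subsection{Comparison with a binomial tail}

Fix a set $S$ of size $r<k$ and a symbol $v\notin S$. The probability that no
set $A\cup\{v\}$ with $A\subseteq S$ is an edge equals
$$a_r=\prod_{d=1}^{r+1}(1-p_d)^{\binom{r}{d-1}}.$$
With the convention $a_k=0$, we have $a_0\ge a_1\ge\cdots\ge a_k$.

\begin{lemma}
\label{lem:main}
For any $p_1,\ldots,p_k\in[0,1]$ and any integer $0\le m\le k$,
$$\Pr[Z=m]\ \le\ \Pr[B(k,a_m)\ge k-m]\ \le\ \Pr[Z\le m].$$
\end{lemma}

\begin{proof}
By symmetry, $g_r=\Pr[R(S)=S]$ depends only on $r=|S|$. The event $R(S)=S$
involves only subsets of $S$. The event that $S$ is closed in $W$ says that, for
each $v\in W\setminus S$, the family $\{A\cup\{v\}:A\subseteq S\}$ contains no
edge. All these families of subsets are disjoint, so (\ref{eq:closed}) gives
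\begin{equation}
\Pr[R(W)=S]=g_r\,a_r^{|W|-r}, \qquad\mbox{and hence}\qquad
\Pr[Z=r]=\binom kr g_r\,a_r^{k-r}.
\label{eq:law}
\end{equation}
For each $W$, the probabilities $\Pr[R(W)=S]$ add up to $1$. Summing first over
$S$, or first over $W$, we therefore get from the binomial theorem
$$(1+y)^k=\sum_{S\subseteq W\subseteq V}\Pr[R(W)=S]\;y^{k-|W|}
=\sum_{r=0}^k\binom kr g_r\,(a_r+y)^{k-r}.$$
Substitute $y=a_m(x-1)$:
$$(1-a_m+a_mx)^k=\sum_{r=0}^k\binom kr g_r\,(a_r-a_m+a_mx)^{k-r}.$$
Now add up the coefficients of $x^i$ over all $i\ge k-m$. The left side gives
$\Pr[B(k,a_m)\ge k-m]$. On the right side there are three kinds of terms.
\begin{itemize}
\item A term with $r>m$ has degree less than $k-m$, and contributes $0$.
\item The term with $r=m$ is $\Pr[Z=m]\,x^{k-m}$, and contributes $\Pr[Z=m]$.
\item A term with $r<m$ has nonnegative coefficients, because $a_r\ge a_m$. Its
value at $x=1$ is $\Pr[Z=r]$, so it contributes between $0$ and $\Pr[Z=r]$.
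\end{itemize}
Adding the contributions proves both inequalities.
\end{proof}

\subsection{Passing to the limit}

Define $\beta_{d,k}$ by $1-p_d=\exp\bigl(-k\beta_{d,k}/\binom kd\bigr)$. Then
$\beta_{1,k}=\beta_1$. Uniformly in $2\le d\le k-2$ we have $p_d=O(1/k)$, and so
$\beta_{d,k}=(1+O(1/k))\beta_d$, with $\beta_d\le1+\delta$. We use only the
following consequence: for some constant $C$,
\begin{equation}
\beta_{d,k}\to\beta_d \ \mbox{ for each $d$}, \qquad
\beta_{d,k}\le\beta_d+C \ \mbox{ for large $k$ and all $d\le k-2$}.
\label{eq:rates}
\end{equation}

\begin{lemma}
\label{lem:limit}
If $0\le s<u<1$ and $\beta'(u)<\infty$, then $a_m-e^{-\beta'(m/k)}\to0$ as
$k\to\infty$, uniformly in $0\le m\le sk$.
\end{lemma}

\begin{proof}
Since $\beta'$ is continuous on the compact interval $[0,s]$, it suffices to
show that $-\log a_m\to\beta'(t)$ along any sequence with $k\to\infty$ and
$m/k\to t\in[0,s]$. From $\binom kd=\frac kd\binom{k-1}{d-1}$ we get
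$$-\log a_m=\sum_{d=1}^{m+1}d\beta_{d,k}\binom{m}{d-1}\Big/\binom{k-1}{d-1}.$$
The ratio of binomial coefficients tends to $t^{d-1}$ for each $d$. For large
$k$ it is at most $(m/(k-1))^{d-1}\le u^{d-1}$, and $m+1\le k-2$. By
(\ref{eq:rates}), the terms are then bounded by the summable sequence
$d(\beta_d+C)u^{d-1}$, and dominated convergence applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $h(t)=1-t-e^{-\beta'(t)}$ has the same sign as
$\beta'(t)+\log(1-t)$. Since $z^*<1$, there is $u<1$ with $h(u)<0$. Then
$\beta'(u)<\infty$, so $h$ is continuous on $[0,u]$. As $h(0)\ge0$, it follows
that $z^*<u$.

For the lower bound, let $0\le s<z^*$ (if $z^*=0$ there is nothing to prove). By
hypothesis $h$ is positive on $[0,s]$, say $h\ge2\eta>0$. By
Lemma~\ref{lem:limit}, for large $k$ we have $1-m/k\ge a_m+\eta$ for all
$m\le sk$. The first inequality of Lemma~\ref{lem:main} and (\ref{eq:hoeff})
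give
$$\Pr[Z\le sk]\ \le\ \sum_{m\le sk}\Pr[B(k,a_m)\ge k-m]\ \le\ ke^{-2\eta^2k}
\ \to\ 0.$$

For the upper bound, the definition of $z^*$ provides $s\in[z^*,u)$, as close to
$z^*$ as we wish, with $h(s)=-2\eta<0$. Put $m=\lfloor sk\rfloor$. By
Lemma~\ref{lem:limit}, for large $k$ we have $1-m/k\le a_m-\eta$. The second
inequality of Lemma~\ref{lem:main} and (\ref{eq:hoeff}) give
\[
\Pr[Z>sk]\ \le\ \Pr[B(k,a_m)<k-m]\ \le\ e^{-2\eta^2k}\ \to\ 0. \qedhere
\]
\end{proof}

The proof applies without change to the Poisson hypergraphs of \cite{dn}. There
$(\beta_d)$ is any nonnegative sequence, and each set of size $d$ independently
carries a Poisson number of edges with mean $k\beta_d/\binom kd$. Repeated edges
do not affect decoding, so $\beta_{d,k}=\beta_d$ and (\ref{eq:rates}) holds. No
additional assumption on the radius of convergence of $\beta'$ is needed.

\section{Finite-length Analysis}
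\label{sec:fin}

We now fix $k$ and $p_1,\ldots,p_k$. The decoder fails to recover all the input
symbols with probability $1-g_k$.

\subsection{Recursion for the success probability}

Summing the first formula in (\ref{eq:law}) over the subsets $S$ of a set $W$ of
size $j$ gives
\begin{equation}
g_0=1, \qquad g_j=1-\sum_{r=0}^{j-1}\binom jr g_r\,a_r^{j-r}
\quad\mbox{for } j=1,\ldots,k.
\label{eq:rec}
\end{equation}
This determines $g_1,\ldots,g_k$ in turn. By (\ref{eq:law}) it also determines
the whole distribution of $Z$.

\subsection{Cost of the computation}

To obtain the numbers $a_r$, let
$A(r,i)=\prod_{d=i}^{r+i}(1-p_d)^{\binom r{d-i}}$ for $r\ge0$, $i\ge1$ and
$r+i\le k$. Then $a_r=A(r,1)$ for $r<k$, and Pascal's rule gives
$$A(0,i)=1-p_i, \qquad A(r+1,i)=A(r,i)\,A(r,i+1).$$
The summands $T(j,r)=\binom jr g_ra_r^{j-r}$ of (\ref{eq:rec}) satisfy
$T(0,0)=1$ and
$$T(j,r)=\frac{j\,a_r}{j-r}\,T(j-1,r) \quad\mbox{for } r<j, \qquad
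T(j,j)=1-\sum_{r<j}T(j,r).$$
Finally, $T(k,r)=\Pr[Z=r]$. In both tables each row is computed from the
previous one in $O(k)$ operations. The total is $O(k^2)$ arithmetic operations
on $O(k)$ stored numbers, whatever the maximum degree. This count assumes exact
arithmetic. The subtraction can cause cancellation, and we make no claim about
the working precision that is required.

\section{Discussion}

Lemma~\ref{lem:main} holds at every length and for all edge probabilities that
depend only on the size of the edge. For bootstrap percolation, the analogous
inequalities can be read off from the first passage representation in
\cite[Section 2]{jltv}. The argument above reaches them without constructing
such a representation, and they are all that the limit theorem requires.

Darling and Norris also count the identifiable edges, and find a random limit
when there are roots in $[0,z^*)$. Those results are not part of the theorem of
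\cite{ms}, and we have not reproved them.

\begin{thebibliography}{99}

\bibitem{ball} F.~Ball. A unified approach to the distribution of total size and
total area under the trajectory of infectives in epidemic models.
\emph{Adv. Appl. Probab.} 18 (1986), 289--310.

\bibitem{dln} R.~W.~R. Darling, D.~A. Levin, and J.~R. Norris. Continuous and
discontinuous phase transitions in hypergraph processes.
\emph{Random Structures Algorithms} 24 (2004), 397--419.

\bibitem{dn} R.~W.~R. Darling and J.~R. Norris. Structure of large random
hypergraphs. \emph{Ann. Appl. Probab.} 15 (2005), 125--152.

\bibitem{gilbert} E.~N. Gilbert. Random graphs. \emph{Ann. Math. Statist.} 30
(1959), 1141--1144.

\bibitem{gold} C.~Goldschmidt. Critical random hypergraphs: the emergence of a
giant set of identifiable vertices. \emph{Ann. Probab.} 33 (2005), 1573--1600.

\bibitem{hoeff} W.~Hoeffding. Probability inequalities for sums of bounded
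random variables. \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{hby} C.~Hofmeister, R.~Bitar, and E.~Yaakobi. Random access expectation
in DNA data storage: asymptotic analysis through fountain codes.
arXiv:2605.10919, 2026.

\bibitem{jltv} S.~Janson, T.~{\L}uczak, T.~Turova, and T.~Vallier. Bootstrap
percolation on the random graph $G_{n,p}$. \emph{Ann. Appl. Probab.} 22 (2012),
1989--2047.

\bibitem{kls} R.~Karp, M.~Luby, and A.~Shokrollahi. Finite length analysis of LT
codes. In \emph{Proc. IEEE International Symposium on Information Theory}, 2004.

\bibitem{lp} C.~Lef\`evre and P.~Picard. A non-standard family of polynomials
and the final size distribution of Reed--Frost epidemic processes.
\emph{Adv. Appl. Probab.} 22 (1990), 25--48.

\bibitem{lt} M.~Luby. LT codes. In \emph{Proc. 43rd IEEE Symposium on
Foundations of Computer Science}, 2002, 271--280.

\bibitem{ms} E.~N. Maneva and A.~Shokrollahi. New model for rigorous analysis of
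LT-codes. arXiv:cs/0512029, 2005.

\bibitem{rath} B.~R\'ath. A moment-generating formula for Erd\H{o}s--R\'enyi
component sizes. arXiv:1707.05169, 2017.

\bibitem{st} G.~Scalia-Tomba. Asymptotic final-size distribution for some
chain-binomial processes. \emph{Adv. Appl. Probab.} 17 (1985), 477--495.

\bibitem{sellke} T.~Sellke. On the asymptotic distribution of the size of a
stochastic epidemic. \emph{J. Appl. Probab.} 20 (1983), 390--394.

\end{thebibliography}

\end{document}
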